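# Learning Discontinuous Valuations in Repeated Contextual Auctions with a Strategic Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated contextual posted-price auctions with one strategic buyer who maximizes his geometrically discounted surplus. His valuation is a fixed private function of a context in $[0,1]^d$ and need not be continuous. We construct one randomized pricing algorithm that is told nothing about the valuation, the discount, or the horizon. Its regret is almost surely sublinear for every Borel valuation and every buyer belief, under each exogenous context process for which some algorithm has this property. These are exactly the processes with sublinear measurable visits. When the contexts have bounded conditional densities, the same algorithm is minimax optimal up to logarithmic factors on the following classes. On a class containing the piecewise Lipschitz and the monotone valuations, the regret is $T^{d/(d+1)}$. For $s\le d$ derivatives in $L^q$, it is $T^{d/(d+s)}$ if $sq\ge d$ and $T^{1-sq/(d(q+1))}$ if $sq<d$. In particular, it is $T^{1-1/(2d)}$ for bounded variation. We do not address computational efficiency.

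## 1. Introduction

An ad exchange often offers a long stream of impressions to the same advertiser. With no competing bidder, each sale is a posted-price auction. The advertiser knows that his decisions shape later prices, so he may decline a profitable offer in order to pay less in the future (Amin et al., 2013; 2014). His value depends on the features of the impression in a way that the seller has to learn.

Drutsa (2020) showed that the seller needs no parametric model for this. If the valuation is Lipschitz, and bounds on the Lipschitz constant and the discount are known, regret $O(T^{d/(d+1)})$ is achievable. However, many natural valuations are discontinuous: a targeting rule or a decision tree already creates jumps. Drutsa (2020, Sec. 6.2) left this case open and suggested that it may admit no algorithm with sublinear regret when the positions of the jumps are unknown.

For fully adversarial contexts this is correct (see Sec. 6.2). Two questions remain. *Which context processes allow no-regret pricing with no regularity of the valuation at all? How much revenue do discontinuities cost?*

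We answer both with one randomized algorithm that has no parameters. First, it is no-regret for all Borel valuations, all discounts $\gamma<1$, and all buyer beliefs whenever the exogenous context process has *sublinear measurable visits*. Without this condition no algorithm has that guarantee, even for a known discount (Th. 1).

Second, suppose that the contexts are chosen adaptively but have bounded conditional densities. Then, for each fixed discount, the algorithm attains the following minimax rates up to logarithmic factors (Th. 2). Here $0<s\le d$ and $1\le q\le\infty$.

| Valuation class | Regret |
|---|---|
| Bounded oscillation (includes piecewise Lipschitz and monotone) | $T^{d/(d+1)}$ |
| $s$ derivatives in $L^q$, with $sq\ge d$ | $T^{d/(d+s)}$ |
| $s$ derivatives in $L^q$, with $sq<d$ | $T^{1-sq/(d(q+1))}$ |
| Bounded variation ($s=q=1$) | $T^{1-1/(2d)}$ |

Thus jumps along unknown regular surfaces leave the Lipschitz exponent unchanged. In the Sobolev scale, the exponent changes at $sq=d$, the threshold for embedding into continuous functions. The lower bounds hold even when the seller knows the discount and the buyer's beliefs are correct.

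The algorithm relies on the fact that the seller can estimate her own regret. Overpricing shows up as rejections, and underpricing can be measured by occasional random markups. She uses these estimates to choose how precisely to price and how long to wait before reacting to the buyer.

## 2. Setup of Repeated Contextual Auctions

Let $\mathbb X=[0,1]^d$. The buyer has a private Borel valuation $v:\mathbb X\to[0,1]$. In round $t$, both parties observe a context $x_t\in\mathbb X$, the seller posts a price $p_t\ge0$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). A *pricing algorithm* specifies the distribution of $p_t$ given $x_{1:t}$, $p_{1:t-1}$ and $a_{1:t-1}$. It is announced in advance and uses fresh randomness in each round. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(v(x_t)-a_tp_t\big).$$

The buyer has a discount $\gamma\in[0,1)$. In each round he holds a *belief*: a law for the future contexts under which they do not depend on prices or decisions. The belief may be wrong and may change between rounds. Let $V_t(a)$ be the supremum, over his continuation strategies after $a_t=a$, of the expectation of
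$$\sum_{u>t}\gamma^{u-t}a_u\big(v(x_u)-p_u\big).$$
The sum runs to the end of the game, which may be finite or infinite. The *strategic buyer* chooses $a_t$ to maximize $a(v(x_t)-p_t)+V_t(a)$, breaking ties arbitrarily. This includes the buyer of Drutsa (2020), and $\gamma=0$ gives a truthful buyer.

A context process is *exogenous* if it is generated independently of the valuation and the play.

**Definition 1** (Hanneke, 2021)**.** A process $(x_t)$ has *sublinear measurable visits* (SMV) if, for every countable Borel partition of $\mathbb X$, the number of cells visited by $x_{1:T}$ is $o(T)$ almost surely.

All i.i.d. processes and, more generally, all stationary processes have SMV. To obtain rates we use the standard smoothed adversary (Haghtalab et al., 2021), who may react to the play.

**Definition 2.** For $\sigma\in(0,1]$, the contexts are *$\sigma$-smooth* if the law of each $x_t$ given the past has Lebesgue density at most $1/\sigma$.

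Let $\mathcal D_j$ be the partition of $\mathbb X$ into dyadic cubes of side $2^{-j}$, and let $\mathrm{osc}_Qv=\sup_Qv-\inf_Qv$. Write $\Delta_z^r$ for the $r$-th power of the difference operator $\Delta_zv=v(\cdot+z)-v$.

**Definition 3.** Let $L>0$. The class $\mathcal O(L)$ of *bounded oscillation* consists of the valuations with
$$\sum_{Q\in\mathcal D_j}\mathrm{osc}_Qv\le L\,2^{j(d-1)}\quad\text{for all }j\ge0.$$
For $s>0$ and $q\in[1,\infty]$, the class $\mathcal B(s,q,L)$ consists of the valuations with $\|\Delta_z^{\lceil s\rceil}v\|_q\le L\|z\|_\infty^s$ for all $z$. The norm is taken over the set where the difference is defined.

The class $\mathcal O(L)$ contains the valuations that are $L$-Lipschitz in $\ell_\infty$. For suitable $L$ it contains any valuation that is uniformly Lipschitz on the dyadic cubes avoiding a jump set, provided this set meets $O(2^{j(d-1)})$ cubes of $\mathcal D_j$. Every coordinatewise monotone valuation lies in $\mathcal O(d)$, since the oscillations telescope along each of at most $d2^{j(d-1)}$ diagonals of the grid.

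For integer $s$ and $1<q<\infty$, the condition defining $\mathcal B(s,q,L)$ is equivalent, up to constants, to a bound on the Sobolev seminorm of $W^{s,q}$. For $s=q=1$ it is equivalent to a bound on the total variation.

## 3. Related Work and Background

**Related Work.** Regret in posted-price auctions was studied by Kleinberg & Leighton (2003) for truthful buyers, and by Amin et al. (2013), Mohri & Munoz (2014) and Drutsa (2017) for strategic ones. Amin et al. (2014) and Golrezaei et al. (2019) treated parametric contextual valuations.

The closest results concern Lipschitz valuations and adversarial contexts. Mao et al. (2018) obtained the rate $T^{d/(d+1)}$ for a truthful buyer, and Drutsa (2020) obtained it for a strategic one. Zuo (2024) allowed $C$ corrupted answers at an additional cost of $\tilde O(CT^{1/(d+1)})$. Liu et al. (2021) handled general hypothesis classes under the symmetric loss and showed that their bounds do not extend to pricing.

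A second line of work asks when every measurable function can be learned. Hanneke (2021) introduced the SMV condition and proved it necessary under full feedback, and Blanchard (2022) proved it sufficient. Blanchard et al. (2023a) extended this theory to contextual bandits with stationary rewards, and the truthful case of Th. 1 is close to their results. The responses of a strategic buyer are not stationary. For adversarial rewards, Blanchard et al. (2023b) showed that in general no single algorithm learns under every learnable process.

**Background on Techniques.** Delaying the seller's reaction is a known way to make a discounting buyer almost truthful. Haghtalab et al. (2022) give a general treatment, including several copies with different delays for an unknown discount. Our weights follow the weighted majority method (Littlestone & Warmuth, 1994). Random tests for otherwise invisible errors come from apple tasting (Helmbold et al., 2000), and perturbed medians at several scales appear in Liu et al. (2021).

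We use two published results.

**Fact A** (Blanchard, 2022)**.** There is a deterministic measurable rule that predicts a binary label of $x_t$ from $x_{1:t}$ and the previous labels, with the following property. For every SMV process and every Borel labeling $f:\mathbb X\to\{0,1\}$, it almost surely makes $o(T)$ mistakes in the first $T$ rounds.

**Fact B** (Brudnyi, 1970; DeVore & Popov, 1988)**.** Let $r\ge1$, $1\le q\le\infty$ and $v\in L^q(\mathbb X)$. For every $j\ge0$ there is a function $g_j$, polynomial of degree less than $r$ in each variable on each cube of $\mathcal D_j$, such that
$$\|v-g_j\|_q\le C_{d,r,q}\sup_{\|z\|_\infty\le2^{-j}}\|\Delta_z^rv\|_q.$$

## 4. Describing and Locating the Valuation

### 4.1. Auxiliary Definitions

An *expert* $e$ makes in round $t$ a prediction $e_t\in[0,1]$ that depends only on $x_{1:t}$. We fix a countable pool with two kinds of experts.

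A *polynomial expert* is a finite sum $\sum_iP_i\mathbb I_{Q_i}$, evaluated at $x_t$ and clipped to $[0,1]$. Each $Q_i$ is a dyadic cube. Each $P_i$ is a polynomial with rational coefficients in the coordinates that rescale $Q_i$ to the unit cube.

A *correction expert* is given by an integer $n\ge1$ and finite sets of rounds $F_1,\dots,F_n$. It runs $n$ copies of the rule of Fact A. It flips the prediction of copy $i$ in the rounds of $F_i$, and in every round it feeds each copy its resulting bit as the label. It reads the $n$ bits as an integer and divides by $2^n-1$. This way of turning a learner into experts is due to Ben-David et al. (2009); see Hanneke & Wang (2024) for its use in universal learning.

Each expert is described by a finite list of integers, a set $F_i$ being listed by its size and its successive gaps. Fix a prefix-free code that spends $O(\log(2+|i|))$ bits on each integer $i$, including the length of the list. Let $\ell(e)\ge1$ be the code length of $e$. Then $\sum_e2^{-\ell(e)}\le1$.

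Overpricing can lose a whole sale, while underpricing loses only the difference. We therefore measure the error of an expert at scale $\delta$ by
$$\mathrm{Err}_T(e,\delta)=\sum_{t=1}^T\Big(\mathbb I\{e_t\ge v(x_t)+\delta\}+\delta\,\mathbb I\{e_t\le v(x_t)-\delta\}\Big).$$

### 4.2. Short Descriptions of Valuations

**Proposition 1.** *Let the contexts have SMV, let $v$ be Borel, and let $\delta>0$. Almost surely there are experts $e^{(T)}$ with $\ell(e^{(T)})=o(T)$ and $|e^{(T)}_t-v(x_t)|<\delta$ for all $t\le T$.*

*Proof.* Choose $n$ with $1/(2^n-1)<\delta$, and let $f_1,\dots,f_n$ be the binary digits of $\lfloor(2^n-1)v\rfloor$. Let $F_i$ be the set of rounds up to $T$ in which the rule of Fact A errs when it is run on $f_i$. By induction on $t$, the corresponding correction expert reproduces every $f_i(x_t)$ for $t\le T$, so it has the required accuracy.

By concavity, a nonempty set $F\subseteq\{1,\dots,T\}$ costs $O(|F|\log(2+T/|F|))$ bits. This is $o(T)$ when $|F|=o(T)$, and Fact A gives $|F_i|=o(T)$ almost surely. □

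For the classes of Def. 3, put
$$\rho=d\ \text{ for }\mathcal O(L),\qquad \rho=\frac ds+\max\Big\{0,\frac d{sq}-1\Big\}\ \text{ for }\mathcal B(s,q,L).\tag{1}$$
The next proof uses adaptive piecewise polynomial approximation, which goes back to Birman & Solomjak (1967).

**Proposition 2.** *Let the contexts be $\sigma$-smooth. Let $v\in\mathcal O(L)$, or let $v\in\mathcal B(s,q,L)$ with $s\le d$. Let $\varepsilon=2^{-k}$ and $\delta=2^{-m}$ with $1\le m\le k$. There is a polynomial expert $e$, independent of the contexts, such that*
$$\ell(e)\le Ck^C\,\frac\varepsilon\delta\,\varepsilon^{-\rho},\qquad \mathbb E\,\mathrm{Err}_T(e,\delta)\le C\varepsilon T/\sigma.$$
*The constant $C$ depends only on $d$ and the parameters of the class.*

*Proof. The class $\mathcal O(L)$.* Starting from $\mathbb X$, split a cube into its $2^d$ children whenever its depth is less than $k$ and its oscillation is at least $\delta/2$. On each leaf, let $e$ be the infimum of $v$ rounded down to a multiple of $\delta/2$.

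At most $2L2^{j(d-1)}/\delta$ cubes of depth $j$ have oscillation at least $\delta/2$. Hence there are $O(k\varepsilon^{1-d}/\delta)$ leaves, and each costs $O(k)$ bits. We have $e\le v$ everywhere. The inequality $e\le v-\delta$ can hold only on cubes of depth $k$ with oscillation at least $\delta/2$. Their total volume is at most $2L\varepsilon/\delta$, so the expected error is at most $2L\varepsilon T/\sigma$.

*The class $\mathcal B(s,q,L)$.* Fact B gives $\|v-g_j\|_q\le A2^{-js}$ for a constant $A$. Let $J\ge0$ be the least integer with $A2^{-Js}\le\delta\varepsilon^{1/q}/4$. Then $J=O(k)$ and $2^{Js}\le C/(\delta\varepsilon^{1/q})$. By Markov's inequality, $|v-g_J|<\delta/2$ outside a set of volume at most $\varepsilon$.

Write $g_J=\sum_{j\le J}f_j$, where $f_0=g_0$ and $f_j=g_j-g_{j-1}$. For $Q\in\mathcal D_j$ let $c_Q=\sup_Q|f_j|$, and put $u=\min\{q,d/s\}\ge1$. We have $\|f_j\|_u\le\|f_j\|_q\le C2^{-js}$. Equivalence of norms on polynomials of bounded degree then gives
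$$\sum_{Q\in\mathcal D_j}c_Q^u\le C2^{j(d-su)}.$$

Let $\tau=\delta/(4(J+1))$. Delete every piece $f_j\mathbb I_Q$ with $c_Q\le\tau$, and round the coefficients of every other piece so that it changes by at most $\tau$. A point lies in one cube of each depth, so the sum changes by at most $\delta/4$. The resulting expert satisfies $|e-v|<\delta$ outside a set of volume at most $\varepsilon$. This proves the error bound.

Each retained piece costs $O(k)$ bits, and at most $C2^{J(d-su)}\tau^{-u}$ pieces are retained at each depth. If $sq\ge d$, this number is $C\tau^{-d/s}$. If $sq<d$, it is at most
$$Ck^q\,(\delta\varepsilon^{1/q})^{-(d-sq)/s}\,\delta^{-q}=Ck^q\,\delta^{-d/s}\,\varepsilon^{1-d/(sq)}.$$
In both cases $\ell(e)\le Ck^C(\varepsilon/\delta)^{d/s}\varepsilon^{-\rho}$. The claim follows because $\varepsilon\le\delta$ and $d/s\ge1$. □

### 4.3. Localization of Buyer Valuation

The following is the usual delay argument (cf. Haghtalab et al., 2022, Prop. 2.1).

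**Proposition 3.** *Suppose that the algorithm prices rounds $t+1,\dots,t+D$ by the same rule after $a_t=0$ as after $a_t=1$, where $D\ge1$. Put $\zeta=\gamma^D/(1-\gamma)$. Then acceptance in round $t$ implies $v(x_t)\ge p_t-\zeta$, and rejection implies $v(x_t)\le p_t+\zeta$.*

*Proof.* Take any continuation strategy after one of the two decisions. After the other decision, the buyer can follow it for $D$ rounds and then reject everything. The expected surplus in these $D$ rounds is the same, and the later rounds contributed at most $\zeta$. Hence $|V_t(1)-V_t(0)|\le\zeta$, and the claim follows from the optimality of $a_t$. □

## 5. Audited Median Search

We now define the *Audited Median Search* (AMS) algorithm. Write $\delta_m=2^{-m}$. For each *resolution* $k\ge0$, AMS keeps a counter $Z_k$, initially $2^k$. For each *level* $m\in\{1,\dots,k\}$ of resolution $k$, it keeps weights $w^{k,m}(e)$ on the experts, initially $2^{-\ell(e)}$. At most one update is pending at any time. Round $t$ runs as follows.

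1. Use the resolution $k=k_t:=\max\{i\ge0:Z_i\le2^{-i}t\}$.

2. For $1\le m\le k$, let $\mu_m$ be the smallest median of the predictions $e_t$ under $w^{k,m}$. The *base price* is
$$b=\max\{0,\ \mu_1-2\delta_1,\ \dots,\ \mu_k-2\delta_k\}.$$

3. Post $b$ with probability $1-k2^{-k}$. For each $m\in\{1,\dots,k\}$, post $b+4\delta_m$ with probability $2^{-k}$. The latter is an *audit of level $m$*.

4. If an update is pending, the round is *idle* and the buyer's decision is ignored. Otherwise, two outcomes count as a *surprise*.
   - An audit of level $m$ is accepted. The surprise has level $m$ and size $Y_t=2^{k-m}$. It *blames* the experts with $e_t\le\mu_m$.
   - A positive base price is rejected. The level of the surprise is the least $m$ attaining the maximum in step 2, and its size is $Y_t=1$. It blames the experts with $e_t\ge\mu_m$.

5. A surprise creates an update that is pending in rounds $t+1,\dots,t+k^2$ and is executed at the end of round $t+k^2$. The update adds $Y_t$ to $Z_k$ and multiplies $w^{k,m}(e)$ by $1-2^{m-k-1}Y_t$ for each blamed expert $e$.

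Resolution $0$ produces no surprises, so it always qualifies in step 1. Since $Z_k\ge2^k$, we have $4^{k_t}\le t$. The prices in step 3 are distinct, so the state of AMS is a function of the public history.

Put $Y_t=0$ in rounds without a surprise, and let
$$Z_k(T)=2^k+\sum_{t\le T:\,k_t=k}Y_t.$$
This counter serves as an estimate of the regret incurred at resolution $k$. Step 1 selects the finest resolution whose estimate is within its budget $2^{-k}t$.

### 5.1. Regret of the AMS Algorithm

Let $k_0\ge1$ be the least integer such that $\gamma^{k^2}/(1-\gamma)\le2^{-k}$ for all $k\ge k_0$. It appears only in the analysis. The results of this subsection hold for arbitrary contexts and valuations.

**Lemma 1.** *Let $k_t=k\ge k_0$. The buyer accepts if $v(x_t)>p_t+\delta_k$ and rejects if $v(x_t)<p_t-\delta_k$. An expert blamed at level $m$ satisfies $e_t\le v(x_t)-\delta_m$ after an acceptance, and $e_t\ge v(x_t)+\delta_m$ after a rejection.*

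*Proof.* In an idle round, $a_t$ affects no later price. Suppose that the round is not idle. Until an update is executed, the counters are fixed, so the resolution cannot decrease. Hence, whichever decision is made, no update is executed before the end of round $t+k^2$. In either case Prop. 3 applies with $D=k^2$, which proves the first claim.

An accepted audit of level $m$ thus gives $v(x_t)\ge b+3\delta_m\ge\mu_m+\delta_m$. A rejected base price $b=\mu_m-2\delta_m$ gives $v(x_t)\le\mu_m-\delta_m$. □

Next, good experts keep the counters small.

**Lemma 2.** *Let $k\ge k_0$, and let $e^1,\dots,e^k$ be experts.*

*(a) On every play in which $|e^m_t-v(x_t)|<\delta_m$ for all $t\le T$ and $m\le k$,*
$$Z_k(T)\le2^k+3\sum_{m=1}^k2^{k-m}\ell(e^m).$$

*(b) If the experts are fixed in advance, then*
$$\mathbb EZ_k(T)\le2^k+3\sum_{m=1}^k\Big(2^{k-m}\ell(e^m)+\mathbb E\,\mathrm{Err}_T(e^m,\delta_m)\Big).$$

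*Proof.* Let $S$ be the set of rounds up to $T$ with a surprise of resolution $k$ and level $m$. Let $S'\subseteq S$ be the rounds that blame $e^m$. Imagine that any update still pending has been executed.

For $t\in S$ put $\beta_t=2^{m-k}Y_t\in(0,1]$. The weights do not change between a surprise and its update. The blamed experts therefore carry at least half of the total weight, and the update multiplies this total by at most $1-\beta_t/4$. It multiplies the weight of a blamed expert by $1-\beta_t/2\ge2^{-\beta_t}$. Comparing the weight of $e^m$ with the total gives
$$2^{-\ell(e^m)-\sum_{t\in S'}\beta_t}\le\exp\Big(-\frac14\sum_{t\in S}\beta_t\Big).$$
Since $4\ln2<3$,
$$\sum_{t\in S}Y_t\le3\cdot2^{k-m}\ell(e^m)+3\sum_{t\in S'}Y_t.$$

In case (a), $S'$ is empty by Lemma 1. In case (b), the same lemma shows that round $t$ contributes to the last sum at most
$$\mathbb I\{e^m_t\ge v(x_t)+\delta_m\}+2^{k-m}\,\mathbb I\{k_t=k,\ \text{audit of level }m\}\,\mathbb I\{e^m_t\le v(x_t)-\delta_m\}.$$
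The audit has conditional probability $2^{-k}$, so $\mathbb E\sum_{t\in S'}Y_t\le\mathbb E\,\mathrm{Err}_T(e^m,\delta_m)$. Summing over $m$ proves both parts. □

In turn, small counters guarantee small regret.

**Lemma 3.** *There are a constant $C_\gamma$, depending only on $\gamma$, and a mean-zero martingale $M_T$ such that, for all $T$ and all $k\ge k_0$,*
$$\mathrm{Reg}(T)\le M_T+C_\gamma k^2\Big(2^{-k}T+\sum_{j=k_0}^kZ_j(T)\Big).$$
*In the infinite game, $M_T/T\to0$ almost surely.*

*Proof.* The regret $r_t$ of any round is at most $1$. Let $\mathbb E_t$ denote expectation conditional on everything that precedes the draw of $p_t$.

Consider a non-idle round with $j=k_t\ge k_0$. Put $G=v(x_t)-b$, and let $A_t$ be the indicator of an audit. If there is neither an audit nor a surprise, then $b$ was accepted or $b=0$, so $r_t=G$. Every surprise has size at least $1$. Therefore
$$r_t\le A_t+Y_t+\max\{G,0\}.$$

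If $G\le5\delta_j$, put $R_t=0$. Otherwise, since $G\le1$, there is $m\in\{1,\dots,j\}$ with $5\delta_m<G\le10\delta_m$. In that case put $R_t=2^{j-m}\,\mathbb I\{\text{audit of level }m\}$. Such an audit is accepted by Lemma 1. In both cases
$$R_t\le Y_t,\qquad \max\{G,0\}\le5\delta_j+10\,\mathbb E_tR_t.$$
It follows that
$$r_t\le(j+5)2^{-j}+11Y_t+\xi_t,\qquad \xi_t:=A_t-\mathbb E_tA_t+10(\mathbb E_tR_t-R_t).\tag{2}$$

Set $\xi_t=0$ in all other rounds, and let $M_T=\sum_{t\le T}\xi_t$. We have $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2=O(2^{k_t})=O(\sqrt t)$. Thus $\sum_t\mathbb E\xi_t^2/t^2<\infty$, and the martingale strong law gives $M_T/T\to0$.

Charge each idle round to the surprise that caused it. If $k_t<i$, then $t<2^iZ_i(T)$. Hence
$$\#\{t\le T:k_t<i\}\le2^iZ_i(T).\tag{3}$$
In particular, the rounds of resolution below $k_0$, together with the idle rounds they cause, cost at most $(1+k_0^2)2^{k_0}Z_{k_0}(T)$.

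For $j\ge k_0$, let $T_j$ be the number of rounds of resolution $j$. By (2), apart from the martingale, the cost charged to this resolution is at most
$$(j+5)2^{-j}T_j+(j^2+11)\big(Z_j(T)-2^j\big).\tag{4}$$
For $j<k$, (3) gives $T_j\le2^{j+1}Z_{j+1}(T)$. So (4) is $O\big(k^2(Z_j(T)+Z_{j+1}(T))\big)$.

For $j\ge k$, consider the last surprise of resolution $j$ up to time $T$, if there is one. All earlier updates had been executed by then, and the counter was at most $2^{-j}T$. That surprise adds less than $2^j$, so $Z_j(T)-2^j\le2^{-j}T$. Hence (4) is $O(j^22^{-j}T)$, and its sum over $j\ge k$ is $O(k^22^{-k}T)$. □

Lemmas 2(b) and 3, with $\ell(e^1)\ge1$, give the following bound for all $k\ge k_0$ and all fixed experts:
$$\mathbb E\,\mathrm{Reg}(T)\le C_\gamma' k^3\Big(2^{-k}T+\sum_{m=1}^k\big[2^{k-m}\ell(e^m)+\mathbb E\,\mathrm{Err}_T(e^m,\delta_m)\big]\Big).\tag{5}$$

### 5.2. Universality of the AMS Algorithm

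Consider the infinite game. Call an algorithm *universally no-regret* for a context process and a discount if $\limsup_T\mathrm{Reg}(T)/T\le0$ almost surely, for every Borel valuation and all beliefs of the buyer.

**Theorem 1.** *For an exogenous context process, the following are equivalent.*

1. *The process has SMV.*
2. *AMS is universally no-regret for every $\gamma\in[0,1)$.*
3. *For some $\gamma\in[0,1)$, some algorithm is universally no-regret. It may depend on $\gamma$ and on the law of the process.*

*Proof.* Assume 1. By Prop. 1 and Lemma 2(a), almost surely $Z_j(T)=o(T)$ for every fixed $j\ge k_0$. Lemma 3 then gives $\limsup_T\mathrm{Reg}(T)/T\le C_\gamma k^22^{-k}$ for every $k\ge k_0$. Letting $k\to\infty$ proves 2. Clearly 2 implies 3.

Suppose that 1 fails, and fix any algorithm and any $\gamma$. We adapt the random labeling argument of Hanneke (2021). There is a countable Borel partition whose number $N_T$ of visited cells satisfies $\limsup_TN_T/T>0$ with positive probability. Set $v=0$ on one nonempty cell. On each other cell, let $v$ be a constant drawn independently and uniformly from $\{1/2,1\}$.

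Let the buyer believe that all future contexts lie in the zero cell. Then $V_t\equiv0$, so he is truthful and the regret of each round lies in $[0,1]$. At the first visit to a nonzero cell, the value is independent of the past and of the price. Its mean is $3/4$, while any price earns at most $1/2$ in expectation. By the martingale strong law, $\mathrm{Reg}(T)\ge(N_T-1)/4-o(T)$ almost surely. By Fubini's theorem, some fixed $v$ has $\limsup_T\mathrm{Reg}(T)/T>0$ with positive probability. Thus 3 fails. □

### 5.3. Optimality of the AMS Algorithm

A lower bound for a truthful buyer does not automatically apply to a patient buyer with correct beliefs. Such a buyer may pay more than his value in return for later discounts. He may also use rejections to tell the seller about contexts that have not yet appeared. The next lemma accounts for both possibilities.

Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For a dyadic cube $Q$, let $\varphi_Q$ be its rescaled copy on $Q$. Call the image of $[1/4,3/4]^d$ the *core* of $Q$.

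Divide $\mathcal D_j$ into $n$ groups of $B$ cubes each. Select a cube $Q_i$ from each group $i$, uniformly and independently. For $\mathbf Q=(Q_1,\dots,Q_n)$ let
$$v_{\mathbf Q}=1-\delta\sum_{i=1}^n\varphi_{Q_i}.$$

**Lemma 4.** *Let $0<\delta\le1/2$, $B\ge4/(1-\gamma)$ and $\theta=2^{-d}$. Suppose that the game lasts $T$ rounds, the contexts are i.i.d. uniform, and the buyer's beliefs are correct. For every algorithm, on average over $\mathbf Q$,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\min\Big\{\frac{\theta(1-\gamma)\delta T}8,\ \frac{\theta T}{8B},\ \frac n{16\ln(T+1)}-\frac12\Big\}.$$

*Proof.* Let $U_t=\max_a\{a(v(x_t)-p_t)+V_t(a)\}\ge0$, and put $U_{T+1}=0$. Since the beliefs are correct, the expected surplus of round $t$ is $\mathbb EU_t-\gamma\mathbb EU_{t+1}$. Let $N$ be the expected number of rejections. Regret is the buyer's surplus plus the value of unsold goods, and $v\ge1/2$. Hence
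$$\mathbb E\,\mathrm{Reg}(T)\ge(1-\gamma)\sum_{t=1}^T\mathbb EU_t+N/2.\tag{6}$$
We may assume that $N\le\theta T/(4B)$ and $(N+1)\ln(T+1)\le n/8$, since otherwise (6) proves the lemma.

*A public event that forces surplus.* Let $\bar V_t$ be the value of $V_t(1)$, at the same history, for a buyer whose valuation is identically $1$. Either buyer can copy the strategy of the other. Since $v\le1$ and $\int(1-v)\le\delta/B$,
$$0\le\bar V_t-V_t(1)\le\frac{\delta}{B(1-\gamma)}\le\frac\delta4.$$
The event $E_t=\{1-p_t+\bar V_t\ge\delta\}$ is determined by the public history through $p_t$. It has two properties.

(i) If $x_t$ lies in the core of a selected cube and the buyer accepts, then $E_t$ occurs. Indeed, $1-p_t+\bar V_t\ge\delta+U_t\ge\delta$.

(ii) If $v(x_t)=1$ and $E_t$ occurs, then $U_t\ge1-p_t+V_t(1)\ge\delta/2$.

*The history says little about $\mathbf Q$.* Let $h$ be the public history before round $t$. It is a function of $a_{1:T}$, the contexts and the seller's random draws. The last two are independent of $\mathbf Q$. The sequence $a_{1:T}$ can be encoded by listing the rejected rounds followed by a stop symbol, so its entropy is at most $(N+1)\ln(T+1)$. As the $Q_i$ are independent, the mutual informations satisfy
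$$\sum_iI(Q_i;h)\le I(\mathbf Q;h)\le(N+1)\ln(T+1)\le n/8.$$

Let $g(h,Q)$ be the probability of $E_t$ given $h$ and given that $x_t$ lies in the core of $Q$. Conditioning also on $\mathbf Q$ does not change this probability. Let $Q_i'$ be an independent copy of $Q_i$, and put
$$y=\frac1n\sum_i\mathbb Eg(h,Q_i),\qquad y'=\frac1n\sum_i\mathbb Eg(h,Q_i').$$
Pinsker's and Jensen's inequalities give
$$|y-y'|\le\Big(\frac1{2n}\sum_iI(Q_i;h)\Big)^{1/2}\le\frac14.$$

*Counting the rounds with surplus.* All cores together have volume $\theta$, and the selected ones have volume $\theta/B$. By (i), $\theta y/B\ge\theta/B-\mathbb P(a_t=0)$. The probability that $E_t$ occurs with $x_t$ in some core is $\theta y'$. Removing the selected cores and using $B\ge4$, we get
$$\mathbb P\big(E_t,\ v(x_t)=1\big)\ge\theta y'-\theta/B\ge\theta/2-B\,\mathbb P(a_t=0).$$
The sum over $t$ is at least $\theta T/2-BN\ge\theta T/4$. Now (ii) and (6) give $\mathbb E\,\mathrm{Reg}(T)\ge\theta(1-\gamma)\delta T/8$. □

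**Theorem 2.** *Fix $d\ge1$, $L>0$, $\gamma\in[0,1)$ and $\sigma\in(0,1]$. Let $\mathcal V=\mathcal O(L)$ and $\alpha=1/(d+1)$, or let $\mathcal V=\mathcal B(s,q,L)$ with $0<s\le d$, $1\le q\le\infty$ and*
$$\alpha=\min\Big\{\frac s{d+s},\ \frac{sq}{d(q+1)}\Big\}.$$
*There are constants $c,C>0$, depending only on these parameters, such that the following hold for all sufficiently large $T$.*

*(a) For every $v\in\mathcal V$, all $\sigma$-smooth contexts and all buyer beliefs, AMS satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\,T^{1-\alpha}(\ln T)^C.$$

*(b) Let the game last $T$ rounds, with i.i.d. uniform contexts and correct beliefs. For every algorithm, even one that knows $T$, $\gamma$ and $\mathcal V$, some $v\in\mathcal V$ satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,T^{1-\alpha}/\ln T.$$

*Proof.* (a) By (1), $\alpha=1/(1+\rho)$. Take $k=\lceil\alpha\log_2T\rceil$, which is at least $k_0$ for large $T$, and put $\varepsilon=2^{-k}$. Insert the experts of Prop. 2 into (5). Since $2^{k-m}=\delta_m/\varepsilon$, the expected regret is at most $Ck^C(\varepsilon T+\varepsilon^{-\rho})$. Both terms are $O(T^{1-\alpha})$.

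(b) Let $r=\lceil s\rceil$. The function $1-v_{\mathbf Q}$ has $L^q$ norm at most $\delta B^{-1/q}$. Its derivatives of order $r$ have $L^q$ norm at most $C\delta B^{-1/q}2^{jr}$. Hence
$$\|\Delta_z^rv_{\mathbf Q}\|_q\le C\delta B^{-1/q}\min\{1,(2^j\|z\|_\infty)^r\}\le C\delta B^{-1/q}2^{js}\|z\|_\infty^s.\tag{7}$$
Now put $\varepsilon=T^{-\alpha}$ and $\delta=c_0\varepsilon$. Choose $j$ and a power of two $B$ as follows.

- If $sq\ge d$, take $2^j\asymp\varepsilon^{-1/s}$, and let $B$ be the least power of two that is at least $4/(1-\gamma)$.
- If $sq<d$, take $2^{jd}\asymp T$ and $B\asymp1/\varepsilon$. In this case $\varepsilon^{1+1/q}=T^{-s/d}$.

In both cases $\varepsilon B^{-1/q}2^{js}=O(1)$. By (7), every $v_{\mathbf Q}$ lies in $\mathcal B(s,q,L)$ if $c_0$ is small enough. For large $T$, $B$ divides $2^{jd}$ and is at least $4/(1-\gamma)$. Moreover, $n=2^{jd}/B\asymp\varepsilon T$ and $T/B=\Omega(\varepsilon T)$. Lemma 4 gives expected regret $\Omega(\varepsilon T/\ln T)$ for some $\mathbf Q$.

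For $s=1$ and $q=\infty$, these valuations are $L$-Lipschitz and so belong to $\mathcal O(L)$. This proves (b) for that class as well. □

## 6. Extensions and Discussion

### 6.1. Analysis of the Regret Exponent

The two choices in the proof of Th. 2(b) show why the exponent changes. When $sq\ge d$, the hard valuations fluctuate on a constant fraction of the domain. The seller pays for the rejections needed to learn these fluctuations.

When $sq<d$, the class permits many narrow dips of depth about $\varepsilon$ and total volume about $\varepsilon$. Each dip is visited $O(1)$ times in expectation. The seller must either lose the sales in the dips or concede a surplus of order $\varepsilon$ elsewhere. Either choice costs order $\varepsilon$ per round, although the dips have $L^1$ norm only of order $\varepsilon^2$.

### 6.2. On Adversarial Contexts

Some restriction on the contexts is needed even for one jump. Let $d=1$ and $v(x)=\frac12+\frac12\mathbb I\{x\ge x^*\}$, with $x^*$ uniform. Let $x_t$ be the midpoint of the dyadic interval of depth $t-1$ that contains $x^*$. Given the past, $v(x_t)$ is uniform on $\{1/2,1\}$. Every algorithm therefore has expected regret at least $T/4$ against a truthful buyer.

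For Lipschitz valuations, AMS needs no such restriction. A uniform grid gives an expert with no errors at scale $\delta_m$ and with code length $O(m\delta_m^{-d})$. Then (5) gives expected regret $\tilde O(T^{d/(d+1)})$ for arbitrary contexts. This recovers the rate of Drutsa (2020) up to logarithmic factors, without a known Lipschitz constant or discount bound.

### 6.3. Dependence on the Discount

We have $k_0=O(1/(1-\gamma))$, and the constant in Lemma 3 contains the factor $2^{k_0}$. Our bound is therefore exponential in $1/(1-\gamma)$ when nothing is known about the discount.

If a bound $1/(1-\gamma)\le H$ is available, replace the delay $k^2$ by $\lceil H(k+\ln H)\rceil$. Lemma 1 then holds with $k_0=1$, and the same proofs give (5) with a constant $O(H\ln(2H))$.

### 6.4. Limitations

Unlike the algorithm of Drutsa (2020), AMS is randomized. It also takes medians over a countable pool, and we make no claim about its running time. The bounds in Th. 2 differ by logarithmic factors. The theorem does not cover $s>d$, where every valuation in the class agrees almost everywhere with a continuous function.

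## 7. Conclusions

We removed the continuity assumption from non-parametric pricing against a strategic buyer with geometric discounting. For exogenous contexts, no-regret pricing for all Borel valuations and all beliefs is possible exactly under sublinear measurable visits. For smooth contexts, we determined the minimax exponent for bounded oscillation and for $s\le d$ derivatives in $L^q$, including bounded variation. One randomized algorithm, with no knowledge of the class, the discount, or the horizon, attains all of these guarantees.

## References

Amin, K., Rostamizadeh, A., and Syed, U. Learning prices for repeated auctions with strategic buyers. In *NIPS*, 2013.

Amin, K., Rostamizadeh, A., and Syed, U. Repeated contextual auctions with strategic buyers. In *NIPS*, 2014.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. In *COLT*, 2009.

Birman, M. S. and Solomjak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 1967.

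Blanchard, M. Universal online learning: an optimistically universal learning rule. In *COLT*, 2022.

Blanchard, M., Hanneke, S., and Jaillet, P. Contextual bandits and optimistically universal learning. arXiv preprint, 2023a.

Blanchard, M., Hanneke, S., and Jaillet, P. Adversarial rewards in universal learning for contextual bandits. arXiv preprint, 2023b.

Brudnyi, Yu. A. A multidimensional analog of a theorem of Whitney. *Mathematics of the USSR-Sbornik*, 1970.

DeVore, R. A. and Popov, V. A. Interpolation of Besov spaces. *Transactions of the American Mathematical Society*, 305, 1988.

Drutsa, A. Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. In *WWW*, 2017.

Drutsa, A. Optimal non-parametric learning in repeated contextual auctions with strategic buyer. In *ICML*, 2020.

Golrezaei, N., Javanmard, A., and Mirrokni, V. Dynamic incentive-aware learning: Robust pricing in contextual auctions. In *NeurIPS*, 2019.

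Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis with adaptive adversaries. In *FOCS*, 2021.

Haghtalab, N., Lykouris, T., Nietert, S., and Wei, A. Learning in Stackelberg games with non-myopic agents. In *EC*, 2022. arXiv:2208.09407.

Hanneke, S. Learning whenever learning is possible: Universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

Hanneke, S. and Wang, H. A theory of optimistically universal online learnability for general concept classes. In *NeurIPS*, 2024.

Helmbold, D. P., Littlestone, N., and Long, P. M. Apple tasting. *Information and Computation*, 161, 2000.

Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Information and Computation*, 108, 1994.

Liu, A., Paes Leme, R., and Schneider, J. Optimal contextual pricing and extensions. In *SODA*, 2021. arXiv:2003.01703.

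Mao, J., Paes Leme, R., and Schneider, J. Contextual pricing for Lipschitz buyers. In *NeurIPS*, 2018.

Mohri, M. and Munoz, A. Optimal regret minimization in posted-price auctions with strategic buyers. In *NIPS*, 2014.

Zuo, S. Corruption-robust Lipschitz contextual search. In *ALT*, 2024. arXiv:2307.13903.
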